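# Multiclass Boosting in Low Dimensions: Edges, Codewords, and Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The trade-off between predictor dimension and accuracy in multiclass boosting is studied. The predictor is a sum of $d$-dimensional encodings of the outputs of weak classifiers, and is decoded with a set of $M$ codewords. The classifiers are only assumed to be boostable, with edge $\gamma$. The smallest error that can be guaranteed is determined, up to factors of $\log(1/\gamma)$, whenever $M$ exceeds a constant multiple of $\gamma^{-3}$. It has four regimes:

- It is of order $1/(\gamma d)$, regardless of the number of classes, until $d$ reaches $(\log M)/\gamma$.
- It then decays as $1/(\gamma d)^2$ while $d$ is below $1/\gamma^2$.
- After both thresholds it decays exponentially in $\gamma^2 d$.
- It vanishes at $d\approx(\log M)/\gamma^2$.

The upper bounds use codewords drawn before any data is seen. The lower bounds allow codewords fitted to the data, a separate encoding for each classifier, and unlimited numerical precision. It is also shown that max-min distance codewords can have constant error in the first regime.

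**Keywords:** Boosting, Multiclass Classification, Codewords, Dimensionality Reduction, Lower Bounds.

## 1. Introduction

Boosting combines weak classifiers into an accurate vote. With $M$ classes, the vote is a vector of $M$ scores. The MCBoost framework of (Saberian and Vasconcelos, 2019) replaces this vector by a predictor $f(x)\in\mathbb R^d$, assigns a codeword $y^l\in\mathbb R^d$ to each class, and selects the class of largest projection $\langle y^l,f(x)\rangle$. The dimension thus becomes a design parameter. Its authors proposed to use it to trade accuracy for complexity, and observed experimentally that accuracy often saturates well before $d=M-1$.

Their analysis of this trade-off is based on the margin capacity of the codewords. It assumes weak learners rich enough to separate the data with the chosen codewords. However, weak learners that separate the data in $M-1$ dimensions need not do so in $d$ dimensions. Every wrong vote adds a vector to the predictor, and in low dimensions these vectors interfere with those of the correct votes. This leaves a basic question open: *if the weak learners are merely boostable, how accurate can a $d$-dimensional predictor be?*

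In this work, we answer the question for classification weak learners. Table 1 summarizes the answer, and Theorem 1 states it precisely.

**Table 1:** Optimal worst-case error for edge $\gamma$. Constants and factors of $\log(1/\gamma)$ are omitted, including in the exponent. The second regime is empty when $\log M\gtrsim 1/\gamma$.

| Regime | Dimension | Error |
|---|---|---|
| Linear | $1/\gamma\lesssim d\lesssim(\log M)/\gamma$ | $1/(\gamma d)$ |
| Quadratic | $(\log M)/\gamma\lesssim d\lesssim 1/\gamma^2$ | $1/(\gamma d)^2$ |
| Exponential | $(\log M)/\gamma+1/\gamma^2\lesssim d\lesssim(\log M)/\gamma^2$ | $e^{-\gamma^2d}$ |
| Exact | $d\gtrsim(\log M)/\gamma^2$ | $0$ |

Three conclusions follow. First, boosting to a small error $\epsilon$ is possible in dimension of order $1/(\gamma\epsilon)$ for *any* number of classes, and this order cannot be improved. Second, fitting the codewords to the data does not improve the worst-case rates of the table. This supports the separation of codeword design from predictor learning, provided that the design is randomized. Third, well separated codewords are not enough. When $M$ is very large, max-min distance codewords have error bounded away from zero, while the optimal error is of order $1/d$.

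Section 2 reviews prior work. Section 3 formulates the problem and states the main result. Codeword constructions are given in Section 4 and lower bounds in Section 5. Section 6 considers max-min distance codewords, and Section 7 concludes.

## 2. Related work

### 2.1. Boosting and output codes

Multiclass boosting originates with (Freund and Schapire, 1997). The necessary and sufficient weak learning condition, which we adopt, was established by (Mukherjee and Schapire, 2013). Output codes were developed by (Dietterich and Bakiri, 1995; Allwein et al., 2000), and (Saberian et al., 2016) proposed to learn real codewords jointly with a boosted predictor. (Daniely et al., 2012) showed that short, randomly assigned binary codes can have large approximation error when the binary classifiers have small VC dimension. We are not aware of previous lower bounds on the error of real codewords under a weak learning condition.

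### 2.2. Low-dimensional label representations

Random projections preserve multiclass boosting margins (Paisitkriangkrai et al., 2014), and codewords of low coherence approximately preserve class scores (Zhang and Scott, 2025). Arguments of this type give the sufficiency of $d=O(\gamma^{-2}\log M)$, which we do not claim as new. Class hashing was used by (Medini et al., 2019).

Other work studies the dimension needed for calibration of convex losses (Ramaswamy and Agarwal, 2016; Nueve et al., 2024), or the codewords of largest margin (Jiang et al., 2024; Alcala et al., 2026). In both cases the predictor is unconstrained, so interference between weak learners does not arise.

### 2.3. Sketching

A low-dimensional predictor is a sketch of the votes, and we borrow several ideas from that literature. These are hashing (Charikar et al., 2004; Cormode and Muthukrishnan, 2005), buckets that identify an item when it is alone (Eppstein and Goodrich, 2011), noise at geometrically decreasing scales (Do Ba et al., 2010), and direct-sum information arguments (Bar-Yossef et al., 2004). The link between deterministic sketches and the rank bound of (Alon, 2009) appears in (Nelson et al., 2014).

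Sketching lower bounds do not transfer to boosting, because they allow arbitrary decoders. With an arbitrary decoder, the votes of any finite ensemble fit in one real number. Our lower bounds must therefore use the geometry of the codeword decision rule.

## 3. Boosting in low dimensions

We write $[M]=\{1,\dots,M\}$ and use natural logarithms. The symbols $\kappa$ and $K$ denote sufficiently small and sufficiently large positive absolute constants. Throughout, $0<\gamma\le1/3$ and $L=\log(1/\gamma)$.

### 3.1. Weak learners and predictors

**Definition 1** *A boosting problem consists of a finite set $\mathcal X$, a distribution $\mu$ on $\mathcal X$, labels $c(x)\in[M]$, and a finite family $\mathcal H$ of classifiers $h:\mathcal X\to[M]$. It has edge $\gamma$ if there is a distribution $\lambda$ on $\mathcal H$ whose vote $p_l(x)=\sum_h\lambda_h\,I(h(x)=l)$ satisfies, for all $x$,*

$$p_{c(x)}(x)\ge p_l(x)+\gamma\qquad\forall\, l\ne c(x).\tag{1}$$

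By the minimax theorem, this holds if and only if, under every distribution on the pairs $(x,l)$ with $l\neq c(x)$, some $h\in\mathcal H$ satisfies $P[h(x)=c(x)]-P[h(x)=l]\ge\gamma$.

**Definition 2** *A $d$-dimensional predictor is a function*

$$f(x)=\sum_{h\in\mathcal H}A_h(h(x)),\tag{2}$$

*where the encodings $A_h:[M]\to\mathbb R^d$ are arbitrary. Codewords $y^1,\dots,y^M\in\mathbb R^d$ define the decision regions*

$$R_l=\{u:\langle y^l,u\rangle>\langle y^k,u\rangle\ \ \forall k\ne l\}.$$

*The error of $f$ is $\mu\{x:f(x)\notin R_{c(x)}\}$.*

The regions are disjoint convex cones, and $f(x)\in R_{c(x)}$ means that $x$ has positive margin. GD-MCBoost with classification weak learners produces the special case $A_h(l)=\alpha_hy^l$. Equation (2) also covers coordinate-wise updates by any real function of the output of a classifier.

**Definition 3** *The optimal error $E(M,d,\gamma)$ is the supremum, over all problems with $M$ classes and edge $\gamma$, of the smallest error achievable by any codewords and predictor of dimension $d$.*

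The codewords are chosen after the problem. Hence, a lower bound on $E$ applies to every loss function, optimization procedure, and codeword design.

### 3.2. Dimension vs. accuracy

**Theorem 1** *Let $M\ge K\gamma^{-3}$ and $E=E(M,d,\gamma)$.*

1. *If $d\le\kappa(\log M)/\gamma$, then*
$$\kappa\min\Big\{1,\frac1{\gamma d}\Big\}\le E\le\frac{KL}{\gamma d}.$$
*The factor $L$ can be removed when $d\ge L^2/\gamma$.*

2. *If $K(\log M)/\gamma\le d\le\kappa/\gamma^2$, then*
$$\frac{\kappa}{L^2(\gamma d)^2}\le E\le\frac{KL^2}{(\gamma d)^2}.$$

3. *If $K\big((\log M)/\gamma+1/\gamma^2\big)\le d\le\kappa(\log M)/(L\gamma^2)$, then*
$$e^{-KL\gamma^2d}\le E\le e^{-\kappa\gamma^2d}.$$

4. *If $d\ge16(\log M)/\gamma^2$, then $E=0$.*

**Proof** See Appendix C.1. ■

For a fixed edge, the error is thus $\Theta(1/d)$ up to a constant multiple of $\log M$ dimensions, and zero beyond a larger multiple.

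## 4. Codeword constructions

All our upper bounds re-encode a vote, which can be obtained from any boosting algorithm that achieves a large margin.

**Definition 4** *An oblivious encoding of error $\epsilon$ is a random choice of codewords and encodings with the following properties. The codewords have unit norm, and their distribution depends only on $(M,d,\gamma)$. The encodings may also depend on $\lambda$. Every example that satisfies (1) is misclassified with probability at most $\epsilon$.*

Averaging over $\mu$ shows that such an encoding gives $E\le\epsilon$. Since the guarantee is pointwise, it also holds for every test example on which the vote has margin $\gamma$.

### 4.1. Dense codewords

**Theorem 2** *Let $A_h(l)=\lambda_hy^l$. If $d\ge8/\gamma^2$, independent uniform codewords in $\{\pm d^{-1/2}\}^d$ give an oblivious encoding of error*

$$Me^{-\gamma d/16}+2e^{-\gamma^2d/8}.\tag{3}$$

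*If $d\ge16(\log M)/\gamma^2$, one fixed set of codewords in $\{\pm d^{-1/2}\}^d$ has zero error on all problems of edge $\gamma$.*

**Proof** See Appendix A.1. ■

The two terms of (3) correspond to two tasks. The predictor must *identify* the correct class among many classes with few votes. It must also *compare* that class with a few close competitors.

### 4.2. Two-level codewords

In lower dimensions, the two tasks are best handled separately. We hash the classes into groups, use one part of the codeword to find the winning group, and use another to identify the class within it.

**Theorem 3** *For every $M$ and $d\ge6/\gamma$, there is an oblivious encoding of error*

$$K\left[\frac{\log^2d}{(\gamma d)^2}+\frac1d+\min\Big\{\frac1{\gamma d},\,Me^{-\gamma d/192}\Big\}\right].\tag{4}$$

**Proof** See Appendix A.2. ■

The construction encodes different classifiers differently. The votes of a small random sample of the ensemble are stored in sparse blocks, where a collision can only lower a score. The difference between the full vote and the sampled vote has small Euclidean norm, and is stored with dense codewords. This combination produces the quadratic term of (4).

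## 5. Lower bounds

### 5.1. The linear regime

The main difficulty is that a real-valued predictor can carry unlimited information. The next lemma builds a noise that limits this information. The noise also lies, with high probability, in any convex set that is likely to contain a sum of random votes. A convex decision region that tolerates wrong votes must therefore tolerate this noise. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

**Lemma 1** *Let $A_1,\dots,A_m:[M]\to\mathbb R^d$, let $U(j)=\sum_tA_t(j_t)$ for $j\in[M]^m$, and let $J$ be uniform on $[M]^m$. For every integer $r\ge1$, there is a random vector $Z\in\mathbb R^d$, independent of $J$, such that*

$$P[Z\notin C]\le5r\,P[U(J)\notin C]\tag{5}$$

*for every convex Borel set $C$, and*

$$\mathrm I(J;2U(J)+Z)\le m\log2+d\log3+\frac dr\log(3rm^2M).\tag{6}$$

**Proof** See Appendix B.1. ■

**Theorem 4** *If $M\ge K\gamma^{-3}$ and $d\le(\log M)/(120\gamma)$, then*

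$$E(M,d,\gamma)\ge\frac1{60(1+216\gamma d)}.$$

**Proof** See Appendix B.2. ■

The proof only uses that the decision regions are disjoint and convex. It therefore also covers class biases and nearest-codeword decoding.

### 5.2. The quadratic regime

Once identification is cheap, the error is determined by comparisons between nearly tied classes.

**Theorem 5** *If $1/\gamma\le d\le\kappa/\gamma^2$ and $M\ge35d$, then*

$$E(M,d,\gamma)\ge\frac{\kappa}{L^2(\gamma d)^2}.$$

**Proof** See Appendix B.3. ■

In the hard problem, one classifier breaks a tie while coalitions of varying sizes vote for unrelated classes. A predictor that rarely fails on this problem yields a matrix of rank at most $d$ that is too close to a larger identity matrix.

### 5.3. The exponential regime

Let $\rho(N,\epsilon)$ be the least rank of a real $N\times N$ matrix with unit diagonal and off-diagonal entries smaller than $\epsilon$ in absolute value. It was shown by (Alon, 2009) that

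$$\rho(N,\epsilon)\ge\frac{\kappa\log N}{\epsilon^2\log(1/\epsilon)}\qquad\text{for }N^{-1/2}\le\epsilon<1/4.\tag{7}$$

**Theorem 6** *Let $\gamma\le1/16$ and $2\le N\le M/2$. If $d<\rho(N,4\gamma)$, then $E(M,d,\gamma)\ge\gamma/(4N^2)$. Moreover, the least dimension $d_0$ for which $E(M,d_0,\gamma)=0$ satisfies*

$$\rho(\lfloor M/2\rfloor,4\gamma)\le d_0\le\rho(M,\gamma/2).\tag{8}$$

**Proof** See Appendix B.4. ■

By (8), the factor $L$ between the ranges in parts 3 and 4 of Theorem 1 is the gap between (7) and the standard bound $\rho(N,\epsilon)=O(\epsilon^{-2}\log N)$. To our knowledge this gap is open, and we do not close it.

## 6. Comparison to max-min distance codewords

For $d<M-1$, (Saberian and Vasconcelos, 2019) proposed to maximize the minimum distance between codewords, as in the Tammes problem. When $M$ is large, this makes every decision region narrow in all directions, which leaves no room for wrong votes.

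**Theorem 7** *Consider unit codewords such that every unit vector is within distance $1/10$ of some codeword. Suppose that $|\langle y^k,y^l\rangle|\le1/10$ for all distinct $k,l\in\{1,2,3\}$. There is a problem of edge $1/3$, not depending on the codewords, on which every predictor has error at least $1/18$.*

**Proof** See Appendix C.2. ■

For fixed $d$, solutions of the Tammes problem become uniformly distributed on the sphere as $M\to\infty$ (Borodachov et al., 2007). They therefore satisfy the covering condition for large $M$. If $d\ge3$, some assignment of these codewords to classes satisfies the second condition. By Chebyshev's inequality, a random assignment satisfies it with probability at least $1-300/d-o(1)$.

The expected error under random assignment is thus at least $(1-300/d-o(1))/18$. On the same problem, the codewords of Theorem 3 have error $O(1/d)$ for every $M$.

## 7. Conclusion

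We have determined how the worst-case error of multiclass boosting depends on predictor dimension, up to factors of $\log(1/\gamma)$. Identifying the correct class among many classes costs about $(\log M)/\gamma$ dimensions. Resolving close votes costs about $1/\gamma^2$. Doing both on every example costs about $(\log M)/\gamma^2$. Below the first two thresholds boosting remains possible, but the error decays only polynomially in $d$.

The results concern classification weak learners and the worst case over problems. The upper bounds in the first two regimes re-encode an ensemble, and we have not shown that descent on a convex loss attains them. It also remains to remove the logarithmic factors, and to decide whether a deterministic codeword set can attain the rate of the linear regime.

## Appendix A. Codeword constructions

In this appendix, we fix an example that satisfies (1), with label $c$ and vote $p$. Note that $p_c\ge\gamma$.

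### A.1. Proof of Theorem 2

The predictor is $f=\sum_jp_jy^j$. Fix $l\ne c$ and let $\Delta=p_c-p_l$. The quantity $\frac d2\langle y^c-y^l,f\rangle$ is a sum of $d$ independent terms. Each is zero with probability $1/2$. Otherwise it equals $\Delta+\sum_{j\ne c,l}p_j\sigma_j$, for independent uniform signs $\sigma_j$.

Since $\sum_jp_j^2\le p_c$, the Chernoff bound with parameter $\Delta/p_c$ gives

$$P[\langle y^c-y^l,f\rangle\le0]\le\Big(\frac{1+e^{-\Delta^2/(2p_c)}}2\Big)^d\le e^{-d\Delta^2/(8p_c)},\tag{9}$$

where we used $e^{-s}\le1-s/2$ on $[0,1]$.

If $p_l\le p_c/2$, then $\Delta^2/p_c\ge\gamma/2$, and (9) is at most $e^{-\gamma d/16}$. There are fewer than $2/p_c$ other classes. Together they contribute at most $(2/p_c)e^{-\gamma^2d/(8p_c)}$, which is at most $2e^{-\gamma^2d/8}$ when $\gamma^2d\ge8$. This proves (3).

By Hoeffding's inequality, some pair of distinct codewords has $|\langle y^k,y^l\rangle|\ge\gamma/2$ with probability less than $M^2e^{-\gamma^2d/8}$. If $d\ge16(\log M)/\gamma^2$, there is therefore a set with no such pair. For this set $|\langle y^l,f\rangle-p_l|<\gamma/2$ for all $l$, so $f\in R_c$.

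### A.2. Proof of Theorem 3

Let $w=\lfloor d/6\rfloor\ge d/12$ and $N=d^3$. Assign each class $l$ an independent uniform group $\pi(l)\in[N]$. Let $q_g=\sum_{\pi(l)=g}p_l$ and $g^*=\pi(c)$.

**Grouping.** Suppose that $q_g>p_c-\gamma/2$ for some $g\ne g^*$. Then $q_g$ exceeds the largest vote in group $g$ by more than $\gamma/2$. Hence the sum of $p_kp_l$ over ordered pairs of distinct classes in $g$ exceeds $\gamma^2/4$. The same sum over all groups has expectation at most $1/N$. Thus, except with probability $4/(\gamma^2N)\le4/d$,

$$q_{g^*}\ge q_g+\gamma/2\qquad\forall\, g\ne g^*.\tag{10}$$

**Finding the group.** Give each group an independent uniform vector $v^g\in\{\pm w^{-1/2}\}^w$ and an independent uniform block $\beta(g)\in[w]$. Fix distinct unit vectors $z^g\in\mathbb R^2$. For a vector $u$, let $[u]_b$ denote the vector of $w$ blocks that has $u$ in block $b$ and zero elsewhere.

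Draw $n=\lceil256\log^2N/(\gamma^2w)\rceil$ classifiers independently from $\lambda$. Let $\hat q_g$ be the fraction of them that vote for a class of group $g$. The first part of the codeword of every class in group $g$ is $\big(v^g,[(1,z^g)]_{\beta(g)}\big)\in\mathbb R^{4w}$. The first part of the predictor is

$$\Big(\sum_g(q_g-\hat q_g)v^g,\ \ \sum_g\hat q_g\,[(1-\Lambda,\Lambda z^g)]_{\beta(g)}\Big).$$

This has the form (2). The resulting score of group $g$ is

$$q_g+\sum_{g'\ne g}(q_{g'}-\hat q_{g'})\langle v^g,v^{g'}\rangle+\sum_{\substack{g'\ne g\\\beta(g')=\beta(g)}}\hat q_{g'}\Big(1-\Lambda\big(1-\langle z^g,z^{g'}\rangle\big)\Big).\tag{11}$$

Choose $\Lambda$ so large that every term of the last sum is non-positive. For $g=g^*$, that sum is zero except with probability $n/w$.

The expectation of $\|q-\hat q\|_2$ is at most $n^{-1/2}$. Changing one sampled classifier changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality, $\|q-\hat q\|_2^2\le4(\log N)/n$ except with probability $1/N$.

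Given the groups, the sample, and $v^g$, the middle term of (11) is a weighted sum of independent signs, of variance at most $\|q-\hat q\|_2^2/w$. When the norm bound holds, its absolute value is therefore at least $\gamma/4$ with probability at most

$$2\exp\Big(-\frac{\gamma^2wn}{128\log N}\Big)\le\frac2{N^2}.$$

By (10) and a union bound, $g^*$ has strictly the largest score except with probability

$$\frac4d+\frac nw+\frac3N\le K\Big[\frac{\log^2d}{(\gamma d)^2}+\frac1d\Big].\tag{12}$$

**Finding the class.** We append a second part, of dimension at most $2w$, to the codewords and the predictor. There are finitely many vote patterns and random outcomes. Hence, the second part of the predictor can be scaled so that it never reverses a strict inequality between the scores (11). It then only has to rank $c$ first within group $g^*$. There are two options.

In the first, we use the encoding of Appendix A.1 in dimension $w$. Some class $l\neq c$ with $p_l>p_c/2$ lies in $g^*$ with probability at most $2/(\gamma N)$. By (9), this option fails with probability at most $2/(\gamma N)+Me^{-\gamma w/16}$.

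In the second, fix distinct unit vectors $\zeta^l\in\mathbb R^2$ and append $e^l=[\zeta^l]_{\beta(\pi(l))}$ to the codeword of class $l$. Draw $h_1,\dots,h_s$ independently from $\lambda$, with $s=\lceil(\log d)/\gamma\rceil$. Append $\sum_t\eta^te^{h_t(x)}$ to the predictor, for a small $\eta>0$.

Suppose that some $h_t$ votes for a class in block $\beta(g^*)$, and that the first to do so votes for $c$. A class $l$ of $g^*$ then receives the score $\eta^t(\langle\zeta^l,\zeta^c\rangle+O(\eta))$. For small $\eta$, this is uniquely maximized by $l=c$. A given wrong class shares the block of $c$ with probability at most $1/w+1/N\le2/w$. This option thus fails with probability at most

$$(1-\gamma)^s+\frac2w\sum_{t\ge1}(1-\gamma)^t\le\frac1d+\frac2{\gamma w}.$$

Adding the smaller of the two bounds to (12) gives (4). All codewords have norm $2$ and can be rescaled.

## Appendix B. Lower bounds

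In all problems below, an example is the vector of votes of the classifiers. Its label is the class with the most votes, and $\lambda$ is uniform.

### B.1. Proof of Lemma 1

**Construction.** Let $J^i,\tilde J^i,X^i,\tilde X^i$, for $i\in[r]$, be independent and uniform on $[M]^m$. Define

$$\bar U_i=\tfrac12\big(U(J^i)+U(\tilde J^i)\big),\qquad\Delta_{i,t}=A_t(J^i_t)-A_t(\tilde J^i_t).$$

Let $Q=\{\sum_{i,t}a_{i,t}\Delta_{i,t}:|a_{i,t}|\le1\}$ be the zonotope generated by these vectors. Given all the variables above, let $\xi$ be uniform on $Q$, with respect to volume in the span of $Q$. Define

$$Z_0=\frac1r\sum_i\bar U_i+\frac{\xi}{2rm},\qquad Z_n=\frac{2U(X^n)+Z_{n-1}}3\quad(n\in[r]).$$

**Every $Z_n$ satisfies (5).** Let $\delta=P[U(J)\notin C]$. For each $\sigma\in\{\pm1\}^m$, the point $\bar U_i+\frac12\sum_t\sigma_t\Delta_{i,t}$ has the distribution of $U(J)$. Call $\sigma$ good for $i$ if this point is in $C$. By Markov's inequality, with probability at least $1-4r\delta$, more than three quarters of the sign vectors are good for each $i$.

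Assume this, and fix $i$, $t$, and a sign $s$. More than half of the vectors with $\sigma_t=s$ are good. Hence one of them remains good after all its other coordinates are flipped. The midpoint of the two corresponding points is $\bar U_i+s\Delta_{i,t}/2$, which is therefore in $C$.

It follows that $C$ contains all the segments $\bar U_i+[-\frac12,\frac12]\Delta_{i,t}$. The point $Z_0$ is an average of one point from each of these $rm$ segments, so $Z_0\in C$. Finally, $Z_n$ is a convex combination of $Z_0,U(X^1),\dots,U(X^n)$. Thus $P[Z_n\notin C]\le(4r+n)\delta\le 5r\delta$.

**Few new differences fall outside $Q$.** Let $D_{n,t}=A_t(X^n_t)-A_t(\tilde X^n_t)$. We claim that, for each $n$,

$$\sum_tP[D_{n,t}\notin Q]\le d/r.\tag{13}$$

Let $Q_{i,t}\subset Q$ be the zonotope obtained by omitting the generator $\Delta_{i,t}$. Among the generators, choose a basis of their span with maximal volume. By Cramer's rule, every generator has coefficients in $[-1,1]$ in this basis. Hence $\Delta_{i,t}\notin Q_{i,t}$ for at most $d$ pairs $(i,t)$.

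The vectors $D_{n,t}$ and $\Delta_{i,t}$ have the same distribution, and each is independent of $Q_{i,t}$. Therefore $P[D_{n,t}\notin Q]\le P[\Delta_{i,t}\notin Q_{i,t}]$. Summing over $i$ and $t$ proves (13).

**Information.** Let $X=(X^1,\dots,X^r)$, and let $W$ collect all $J^i,\tilde J^i,\tilde X^i$. Let $S$ record, for each $(n,t)$, the value $X^n_t$ if $D_{n,t}\notin Q$, and a blank otherwise. By (13), its entropy satisfies

$$H(S)\le rm\log2+d\log M.$$

Write $U(X^n)=U(\tilde X^n)+\sum_tD_{n,t}$. Given $W$ and $S$, the vector $Z_r$ is a known vector plus $V+\varepsilon\xi$. Here $\varepsilon=3^{-r}/(2rm)$, and $V$ is the contribution of those $D_{n,t}$ that lie in $Q$. The weights of the $U(X^n)$ in $Z_r$ sum to less than one, so $V\in mQ$.

Given $W$ and $S$, the vector $\xi$ is uniform on $Q$ and independent of $X$, and $V+\varepsilon\xi\in(m+\varepsilon)Q$. Comparing differential entropies in the span of $Q$ gives

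$$\mathrm I(X;Z_r\mid W,S)\le d\log(1+m/\varepsilon)\le d\log(3rm^2)+rd\log3.$$

Since $W$ is independent of $X$,

$$\mathrm I(X;Z_r)\le H(S)+\mathrm I(X;Z_r\mid W,S)\le rm\log2+rd\log3+d\log(3rm^2M).\tag{14}$$

The variables $X^{n+1},\dots,X^r$ are independent of $(X^n,Z_n)$. Given them, $Z_r$ is an invertible function of $Z_n$. The chain rule thus gives $\mathrm I(X;Z_r)=\sum_n\mathrm I(X^n;Z_n)$. For some $n$, the $n$th term is at most $1/r$ times the right side of (14). Since $3Z_n=2U(X^n)+Z_{n-1}$, an independent copy $Z$ of $Z_{n-1}$ satisfies (6).

### B.2. Proof of Theorem 4

**The problem.** Let $m=\lfloor1/(3\gamma)\rfloor\ge1/(6\gamma)$. There are three teams of $m$ classifiers. Draw a class $c$ and a team $g$ uniformly. In each of the two other teams, one uniformly chosen member votes for $c$. All remaining votes are independent and uniform on $[M]$.

Let $\mu$ be this distribution, conditioned on $c$ and the remaining $3m-2$ votes being distinct. Class $c$ then has two votes and every other class has at most one, so the edge is $1/(3m)\ge\gamma$.

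Fix codewords and a predictor of error $\epsilon$ under $\mu$. Let $\delta$ be the probability that $f\notin R_c$ without the conditioning, and $\delta_g$ the same probability given $g$. Then

$$\delta=\tfrac13\textstyle\sum_g\delta_g\le\epsilon+9m^2/(2M).\tag{15}$$

**A point that is likely to be in $R_c$.** Let $U_g$ be the sum of the encodings of team $g$. Let $Z_g$ be given by Lemma 1 for this team, with $r=\lceil36d/m\rceil$.

Draw $c$ uniformly. Independently for each team, draw a uniform position $s_g\in[m]$ and a vector $J_g\in[M]^m$ that equals $c$ at $s_g$ and is uniform elsewhere. Take the $Z_g$ independent of each other and of these variables. Define $O_g=2U_g(J_g)+Z_g$ and

$$O=\frac13\sum_gO_g=\frac13\sum_g\Big[Z_g+\sum_{g'\ne g}U_{g'}(J_{g'})\Big].$$

Condition on $c$ and the two vectors $J_{g'}$ with $g'\ne g$, and apply (5) to $C=R_c-\sum_{g'\ne g}U_{g'}(J_{g'})$. After averaging, the $g$th bracket is outside $R_c$ with probability at most $5r\delta_g$. By convexity, $P[O\notin R_c]\le15r\delta$.

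**The point carries little information.** The vector $J_g$ is uniform and independent of $s_g$, and $c=J_{g,s_g}$ is independent of $s_g$. Since the coordinates of $J_g$ are independent,

$$\mathrm I(c;O_g)\le\mathrm I(c;O_g\m\!\!\!\!\phantom{|}\mid s_g)=\frac1m\sum_t\mathrm I(J_{g,t};O_g)\le\frac1m\mathrm I(J_g;O_g).$$

The $O_g$ are independent given $c$, so $\mathrm I(c;O)\le\sum_g\mathrm I(c;O_g)$. The decision regions are disjoint. Fano's inequality and (6) therefore give

$$(1-15r\delta)\log M\le4\log2+\frac{3d}m\log3+\frac{3d}{rm}\log(3rm^2M).\tag{16}$$

By hypothesis, $d/m\le(\log M)/20$, $r\le1+2\log M$, and $9m^2\le M^{2/3}$. Moreover, $M$ exceeds a large constant, so $3rm^2\le M$. Each term on the right of (16) is then at most $\frac16\log M$. It follows that $\delta\ge1/(30r)$.

For large $M$, the last term of (15) is at most $1/(60r)$. Hence $\epsilon\ge1/(60r)$, and the theorem follows from $r\le1+216\gamma d$.

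### B.3. Proof of Theorem 5

**The problem.** Let $T$ be the largest power of two with $6T\le1/\gamma$. Let $\ell=1+\log_2T$ and $N=17d$. For small $\kappa$, the hypotheses give $T\le N\le10^{-5}T^2$.

We use a dummy class $0$ and the classes $i^+,i^-$ for $i\in[N]$. There are $4T$ base classifiers and two teams of $T$ classifiers. The members of each team are the leaves of a complete binary tree with $\ell$ levels. An example is generated by independent uniform choices, as follows.

1. Choose $i\in[N]$. The first $2T$ base classifiers vote for $i^+$, and the others for $i^-$.
2. Choose a team $e$, a member $t$ of it, and a label in $\{i^+,i^-\}$. Member $t$ votes for the label, and the rest of team $e$ votes for $0$.
3. Choose a level in the tree of the other team. For each node $v$ at this level, choose $j_v\in[N]$ and a sign $\sigma_v$. All leaves below $v$ vote for $j_v^{\sigma_v}$, or for $0$ if $j_v=i$.

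The label has $2T+1$ votes and every other class has at most $2T$. The edge is thus $1/(6T)\ge\gamma$. We show that no predictor has error

$$\delta\le10^{-5}\,T^2/(N\ell)^2.\tag{17}$$

This proves the theorem, since $T>1/(12\gamma)$. Suppose that (17) holds. In particular, $\ell\delta\le10^{-5}$.

**The wrong votes must concentrate.** Let $w_i=y^{i^+}-y^{i^-}$ and $D_t(j)=A_t(j^+)-A_t(j^-)$. Let $\nu$ be the inner product of $w_i$ with the contribution of step 3 to the predictor. Given $(i,e,t)$, both choices of label can be classified correctly only if $\nu$ lies in a fixed open interval $\mathcal O_{i,t}$ of length $\langle w_i,D_t(i)\rangle$. The interval is empty if this number is not positive.

At least $N/2$ indices $i$ have conditional error at most $2\delta$. For such an $i$ and either team $e$, the average of $P[\nu\notin\mathcal O_{i,t}]$ over the members $t$ is at most $8\delta$. So at least half of the members have $P[\nu\notin\mathcal O_{i,t}]\le16\delta$. Let $\theta_{i,e}>0$ be the shortest interval length among these members.

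Let $\theta_i$ be the smaller of the two values $\theta_{i,e}$, and associate $i$ with the *other* team, breaking ties arbitrarily. Some set $\mathcal I$ of at least $N/4$ indices is associated with the same team. From now on, $t$ ranges over this team. For $i\in\mathcal I$, define

$$g_t(i,j)=\langle w_i,D_t(j)\rangle/\theta_i.$$

Each $i\in\mathcal I$ has the following two properties.

(a) At least $T/2$ members have $g_t(i,i)\ge1$, and at most $8\delta T$ have $g_t(i,i)\le0$.

(b) When this team performs step 3 at any given level, $\nu/\theta_i$ lies in a fixed open interval of length one, except with probability $16\ell\delta$.

**Off-diagonal terms.** For a node $v$ and $j\ne i$, let $G_v(i,j)$ be the sum of $g_t(i,j)$ over the leaves below $v$. Set $G_v(i,i)=0$. Given the level and the indices $j_v$, the quantity $\nu/\theta_i$ is a constant plus $\frac12\sum_v\sigma_vG_v(i,j_v)$. Below, $P_j$ and $\mathbb E_j$ refer to a uniform $j\in[N]$.

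If some $|G_v(i,j_v)|\ge1$, flipping $\sigma_v$ shows that at most half of the sign vectors put $\nu/\theta_i$ in the interval. By (b), such a node exists with probability at most $32\ell\delta$. The $j_v$ are independent, so at each level

$$\sum_vP_j\big[|G_v(i,j)|\ge1\big]\le-\log(1-32\ell\delta)\le64\ell\delta.\tag{18}$$

At the level of the leaves, let $\Sigma=\sum_t\sigma_tG_t(i,j_t)$ and $V=\sum_tG_t(i,j_t)^2$. Condition on indices for which $V\ge8$. The Paley–Zygmund inequality and $\mathbb E\Sigma^4\le3V^2$ give $P[|\Sigma|\ge2]\ge1/12$. By symmetry, an open interval of length two that has probability above $1/2$ contains zero, and so lies in $(-2,2)$. Hence $\Sigma$ misses any open interval of length two with probability at least $1/12$. By (b), $P[V\ge8]\le192\ell\delta<1/2$.

The variance of $\sum_t\min\{1,G_t(i,j_t)^2\}$ is at most its mean. If that mean were at least $16$, Chebyshev's inequality would give $P[V\ge8]\ge3/4$. Thus

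$$\mathbb E_j\,a(i,j)\le16,\qquad\text{where }a(i,j)=\sum_t\min\{1,G_t(i,j)^2\}.\tag{19}$$

Call $t$ *large* for $(i,j)$ if $|G_t(i,j)|\ge1$. Let $\tau(i,j)$ be the sum of $G_t(i,j)$ over the members that are not large. Call a node $v$ *bad* if $|G_v(i,j)|\ge1$ or if it has a large leaf below it. Let $n(i,j)$ be the number of bad nodes. By (18), $\mathbb E_j\,n(i,j)\le128\ell^2\delta$.

Start at the root and repeatedly split bad internal nodes. This partitions the leaves into at most $1+n(i,j)$ sets. Each is either a single large leaf, or has no large leaf and a sum of absolute value below one. Hence $|\tau|\le\min\{T,1+n\}$, which implies $\tau^2\le1+2Tn$. Therefore

$$\mathbb E_j\,\tau(i,j)^2\le1+256T\ell^2\delta.\tag{20}$$

**A matrix close to the identity.** For $j\in\mathcal I$, let $B_j$ contain the members $t$ that are large for $(i,j)$ for some $i\in\mathcal I$, and those with $g_t(j,j)\le0$. By (18) and (a), the average of $|B_j|$ over $\mathcal I$ is at most $64\ell\delta N+8\delta T\le72\ell\delta N$. So there is a set $\mathcal J\subset\mathcal I$ of at least $N/8$ indices with

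$$|B_j|\le b:=144\ell\delta N\le T/4.$$

For $i,j\in\mathcal J$, define

$$F(i,j)=\sum_{t\notin B_j}g_t(i,j)=\Big\langle w_i/\theta_i,\ \sum_{t\notin B_j}D_t(j)\Big\rangle.$$

This matrix has rank at most $d$, and $F(i,i)\ge T/4$ by (a). For $i\ne j$, the entry $F(i,j)$ is obtained from $\tau(i,j)$ by removing at most $b$ terms, none of them large. By the Cauchy–Schwarz inequality, $F(i,j)^2\le2\tau(i,j)^2+2b\,a(i,j)$.

Divide each row by its diagonal entry. By (17), (19), and (20), the squares of the off-diagonal entries of each row then sum to at most

$$\frac{16N}{T^2}\big(2+512T\ell^2\delta+32b\big)\le\frac{32N}{T^2}+\frac{81920\,\ell^2\delta N^2}{T^2}<1.$$

The normalized matrix has trace $|\mathcal J|$ and squared Frobenius norm at most $2|\mathcal J|$. The rank of a matrix is at least its squared trace divided by its squared Frobenius norm. Hence $d\ge|\mathcal J|/2\ge17d/16$, a contradiction.

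### B.4. Proof of Theorem 6

Let $n=\lfloor(1/\gamma-1)/3\rfloor\ge1/(4\gamma)$. We use $T=3n+1\le1/\gamma$ classifiers and the classes $i^\pm$, $i\in[N]$.

For each $i$ and each of these classes $k\notin\{i^+,i^-\}$, form two vote vectors. Both have $n$ votes for each of $i^+$, $i^-$, and $k$. The last vote is for $i^+$ in one vector and for $i^-$ in the other. Let $\mu$ be uniform on all cyclic shifts of these vectors. The edge is $1/T\ge\gamma$, and there are at most $4N^2/\gamma$ examples.

Suppose that all examples are classified correctly. Let $a_k=\sum_tA_t(k)$ and $s_i(k)=\langle y^{i^+}-y^{i^-},a_k\rangle$. Summing the margin inequalities over the cyclic shifts gives

$$-s_i(i^+)<n\big(s_i(i^+)+s_i(i^-)+s_i(k)\big)<-s_i(i^-).$$

Thus the values $s_i(k)$, for $k\notin\{i^+,i^-\}$, lie in one open interval of length $(s_i(i^+)-s_i(i^-))/n$. The matrix $F(i,j)=s_i(j^+)-s_i(j^-)$ has rank at most $d$ and a positive diagonal. For $j\ne i$, it satisfies $|F(i,j)|<F(i,i)/n\le4\gamma F(i,i)$. Hence $d\ge\rho(N,4\gamma)$.

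For smaller $d$, at least one example is therefore misclassified. This proves the error bound and the left inequality of (8).

For the right inequality, factor a matrix that attains $\rho(M,\gamma/2)$ as $(\langle y^l,a_k\rangle)_{l,k}$, and set $A_h(k)=\lambda_ha_k$. Then $|\langle y^l,f(x)\rangle-p_l(x)|<\gamma/2$ for all $l$, so there are no errors.

## Appendix C. Consequences

### C.1. Proof of Theorem 1

Let $s=\gamma d$.

**Part 1.** The lower bound is Theorem 4. For $s\ge6$, we have $\log^2d\le2L^2+2s$, so Theorem 3 gives $E\le K(L^2/s^2+1/s)$. This inequality is trivial for $s<6$. It implies $E\le KL/s$ when $s\ge L$, and $E\le K/s$ when $s\ge L^2$. The first of these bounds is trivial when $s<L$.

**Part 2.** The lower bound is Theorem 5. In this range, $\log d\le2L$, $1/d\le1/s^2$, and $Me^{-s/192}\le e^{-s/384}\le K/s^2$. The upper bound follows from Theorem 3.

**Part 3.** The upper bound follows from (3). The range is empty unless $\gamma L\le\kappa/K$, so we may assume that $\gamma<1/16$.

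Let $N=\lceil e^{K_0L\gamma^2d}\rceil$, for a large absolute constant $K_0$. Since $\gamma^2d\ge1$, we have $N\ge\gamma^{-2}$, and (7) gives $\rho(N,4\gamma)>d$. For small $\kappa$, the upper limit on $d$ ensures that $2N\le M$. Theorem 6 then gives $E\ge\gamma/(4N^2)\ge e^{-KL\gamma^2d}$.

**Part 4.** This is the second statement of Theorem 2.

### C.2. Proof of Theorem 7

We use three classifiers. The examples are the $18$ vote vectors in $\{1,2,3\}^3$ with exactly two equal entries, and $\mu$ is uniform. The edge is $1/3$.

Suppose that all examples are classified correctly, and let $a_k=\sum_tA_t(k)$. Summing over the three positions of the dissenting vote gives $u_{kl}:=2a_k+a_l\in R_k$ for all distinct $k,l\in\{1,2,3\}$. In particular, $u_{kl}\ne0$. Moreover, $y^k$ is the codeword nearest to $u_{kl}/\|u_{kl}\|$, and so is within distance $1/10$ of it.

Let $u_{kl}$ be the longest of these six vectors, and let $j$ be the third class. Then

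$$u_{kl}=u_{lk}+u_{jk}-u_{jl}.$$

The inner product of $y^k$ with the left side is at least $0.9\|u_{kl}\|$. Its inner product with each term on the right is at most $0.2\|u_{kl}\|$ in absolute value. This is a contradiction, so the error is at least $1/18$.
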